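# The Price of Unbiased Gradients in Wasserstein Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatch gradients of the Wasserstein metric are biased. Bellemare et al. (2017) proposed the Cramér distance as a substitute and asked whether some unbiased procedure can minimize the Wasserstein metric itself. We determine how close any loss with unbiased minibatch gradients can come. On every metric space with $N$ points, the best approximation factor of a general-purpose loss with batch size $m$ is of order $1+\sqrt{N/m}$. Up to a logarithmic factor, the lower bound holds even for losses designed for the model being fitted. On an evenly spaced grid with $m\le2$, the Cramér distance is exactly optimal. On $[0,1]^d$, if the model contains a distribution within $\varepsilon$ of the target, the best guarantee at any fixed batch size is of order $\varepsilon^{(d+2)/(2d+2)}$. It is attained by a multiresolution cross-entropy that uses one sample. For losses that see the model only through samples, the best guarantee is of order $\varepsilon^{2/(d+2)}$. The energy distance attains neither rate.

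## 1 Introduction

A probabilistic model rarely contains the distribution of the data, so the loss used to train it decides which errors it will make. The Wasserstein metric is an appealing choice, because it charges each error according to how far probability mass has been misplaced. Stochastic gradient descent (SGD), however, sees only a minibatch at a time. Bellemare et al. (2017) showed that the Wasserstein distance to a minibatch has biased gradients and can have the wrong minimizer. They recommended the Cramér distance, whose sample gradients are unbiased, and left open whether an unbiased estimator could minimize the Wasserstein distance.

It is now known that the Wasserstein gradient itself has no unbiased estimator (Bińkowski et al., 2018). This does not settle the question, since a training loss need not have the right gradient. It only needs a minimizer that is nearly as good as the Wasserstein minimizer. The candidates include all proper scoring rules, all kernel discrepancies, minibatch transport costs, and any debiased version of these.

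In this paper we optimize over all such losses, and prove matching upper and lower bounds. On a finite space, a constant approximation factor requires a batch nearly as large as the space. On a continuous space, no fixed batch size gives a finite factor, and we find the exact exponent that replaces it. This exponent exceeds $1/2$ in every dimension if the loss may use the model's probabilities. It tends to zero with the dimension if the loss may only use the model's samples.

## 2 Losses with Unbiased Sample Gradients

Let $\mathcal X$ be a finite metric space or the Euclidean cube $[0,1]^d$. The 1-Wasserstein metric is
$$w_1(P,Q)=\sup_{f\ 1\text{-Lipschitz}}\int f\,d(P-Q).$$
It defines a norm $\|P-Q\|$ on the space $E$ of signed measures of total mass zero. The letters $c,C$ denote positive constants. They may depend on $d$ in Section 4 and its proofs, and are absolute elsewhere.

### 2.1 Minibatch Losses

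A *model* is a set $\mathcal Q$ of distributions. An *$m$-sample loss* assigns to each $Q\in\mathcal Q$ a bounded measurable function $\ell(Q;x_1,\dots,x_m)$. Its expectation under a target $P$ is
$$L(P,Q)=\mathbb E_{X_1,\dots,X_m\sim P}\ \ell(Q;X_1,\dots,X_m).$$
On a finite space, the possible functions $L(\cdot,Q)$ are exactly the polynomials of degree at most $m$.

This class captures unbiased gradients. Suppose that $g(\theta;X_1,\dots,X_m)$ is unbiased for $\nabla_\theta\mathbf d(P,Q_\theta)$ under every $P$, and is integrable along paths. Integrating $g$ along a path from $\theta_0$ to $\theta$ gives an $m$-sample loss with expectation $\mathbf d(P,Q_\theta)-\mathbf d(P,Q_{\theta_0})$. This loss has the same minimizers as $\mathbf d$.

We distinguish two subclasses. A loss is *universal* if it is defined for all $Q$ and is jointly Borel, so that it can be used with any model. A loss is *sample-based* if
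$$\ell(Q;x_1,\dots,x_m)=\mathbb E_{Y_1,\dots,Y_m\sim Q}\ k(x_1,\dots,x_m;Y_1,\dots,Y_m)$$
for some bounded measurable $k$. Squared maximum mean discrepancies (MMDs) are sample-based, as are minibatch Wasserstein and Sinkhorn losses. So is the loss of a critic trained afresh on each pair of batches.

### 2.2 The Quality of a Minimizer

For a finite model, put
$$\operatorname{opt}(P)=\min_{Q\in\mathcal Q}w_1(P,Q),\qquad \operatorname{err}(P)=\max\Big\{w_1(P,Q):Q\in\arg\min_{\mathcal Q}L(P,\cdot)\Big\}.$$
The *factor* of a loss on $\mathcal Q$ is the least $\alpha\in[1,\infty]$ such that $\operatorname{err}(P)\le\alpha\operatorname{opt}(P)$ for all $P$. The factor of a universal loss is the supremum over models. Equivalently, it is the least $\alpha$ such that
$$L(P,Q)\le L(P,Q')\ \Longrightarrow\ w_1(P,Q)\le\alpha\,w_1(P,Q').\tag{1}$$
These quantities concern the exact minimizer of the expected loss, so more data or more SGD steps do not reduce them. The upper bounds in Theorems 1 and 2 compare pairs, as in (1), and therefore apply to infinite models too.

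## 3 The Unavoidable Error of Unbiased Losses

For finite $\mathcal X$, let $\Delta_k$ be the least $\alpha$ for which some homogeneous polynomial $p$ of degree $2k$ satisfies
$$\|v\|^{2k}\le p(v)\le\alpha^{2k}\|v\|^{2k}\qquad\text{for all }v\in E.\tag{2}$$

**Theorem 1.** *Let $\mathcal X$ be any metric space with $N\ge2$ points, and let $m\ge1$.*

- ***The best universal loss.*** *The smallest factor of a universal $m$-sample loss equals $\min_{2\le2k\le m+1}\Delta_k$. It lies between $c(1+\sqrt{N/m})$ and $C(1+\sqrt{N/m})$.*
- ***Losses tailored to the model.*** *There is a finite model on which every $m$-sample loss has factor at least*
$$\frac{c\sqrt{N/m}}{\log^{3/2}(em)}.$$
- ***Optimality of the Cramér distance.*** *If $\mathcal X$ consists of evenly spaced points on the line and $m\le2$, the smallest factor of a universal loss is $\sqrt{N-1}$. The Cramér distance $\int(F_P-F_Q)^2dx$ attains it.*

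In the second statement the model is fixed first. The loss may then depend on it in any way, with no smoothness, variance or computational restriction. A constant factor still requires $m\ge cN/\log^3N$, with $c$ depending on that factor. For images, $N$ is exponential in the number of pixels. Applying the first statement to finite subsets also shows that no universal loss has a finite factor on the cube.

The mechanism is easiest to see when $m=1$. Encode $n$ angles in a distribution through their sines and cosines. Turning every angle by a random $\pm s$ multiplies the mean of the encoding by $\cos s$. Turning one random angle by $\pi$ multiplies it by $1-2/n$. The two effects agree for $s\approx2/\sqrt n$, so a loss that is linear in $P$ cannot distinguish them on average. Yet the first moves about $\sqrt n$ times as much mass. The proof extends this tie to polynomials of degree $m$. It then finds an error-correcting code on which the tie survives, and the code serves as the model. All proofs are in the appendix.

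### Unbiased Surrogates in the Literature

Bińkowski et al. (2018) used the polynomial form of expectations to rule out unbiased estimation of integral probability metrics and their gradients. Minibatch transport losses (Genevay et al., 2018; Fatras et al., 2020) have unbiased gradients for their own expected value, which differs from $w_1$. Quantile regression (Dabney et al., 2018) minimizes $w_1$ exactly for one particular model, that of equally weighted atoms on the line. Theorem 1 shows that this has no analogue for general models.

Friedman (1983) studied scoring rules that rank forecasts exactly as a metric does, and Nau (1985) showed that none exists for the $L_1$ metric. In our terms, this is the case $m=1$, $\alpha=1$. Losses with several observations were studied by Casalaina-Martin et al. (2017). Hölder comparisons between MMDs and Wasserstein metrics, including exponents that deteriorate with dimension, appear in Vayer and Gribonval (2023) and Modeste and Dombry (2024). We know of no earlier quantitative lower bound on the minimizers of all minibatch losses.

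Estimators that compare candidates on the whole data set do achieve constant factors, up to sampling error (Yatracos, 1985; Bousquet et al., 2019). The obstruction in Theorem 1 thus comes from minimizing an average over batches. The upper bound on $\Delta_k$ is due to Barvinok (2003).

## 4 Optimal Losses on the Cube

On $[0,1]^d$ we ask instead how small the error must be when the model is nearly correct. Define
$$R_m(\varepsilon)=\sup_{\mathcal Q\text{ finite}}\ \inf_{\ell}\ \sup_{P:\ \operatorname{opt}(P)\le\varepsilon}\operatorname{err}(P),$$
where $\ell$ ranges over $m$-sample losses. Define $R_m^{\rm s}(\varepsilon)$ in the same way for sample-based losses.

### 4.1 Definition and Analysis

For $j\ge0$, let $\psi_{j,z}$ be the multilinear hat functions on the grid $\{0,2^{-j},\dots,1\}^d$, which has $N_j$ nodes $z$. Put $p_j(z)=\int\psi_{j,z}\,dP$ and $q_j(z)=\int\psi_{j,z}\,dQ$. For $d=1$ this is the categorical projection of distributional reinforcement learning (Bellemare, Dabney and Munos, 2017).

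The *multiresolution cross-entropy* is the one-sample loss
$$\ell(Q;x)=-\sum_{j\ge0}a_j\sum_z\Big(\psi_{j,z}(x)+\frac1{N_j}\Big)\log\Big(q_j(z)+\frac1{N_j}\Big),\qquad a_j=4^{-j}2^{|j-j_*|/2},\tag{3}$$
where $2^{-j_*}$ is within a factor two of $\varepsilon^{1/(d+1)}$. Its sample-based counterpart is the squared MMD
$$L(P,Q)=\sum_{j=0}^J4^{-j}2^{(j-J)/2}\|p_j-q_j\|_2^2,\tag{4}$$
where $2^{-J}$ is within a factor two of $\varepsilon^{2/(d+2)}$. Neither loss depends on the model.

**Theorem 2.** *Let $d\ge1$ and $0<\varepsilon<1$.*

- ***General losses.*** *For all $m\ge1$,*
$$c\,m^{-2}\,\varepsilon^{\frac{d+2}{2d+2}}\le R_m(\varepsilon)\le C\,\varepsilon^{\frac{d+2}{2d+2}}.$$
*The loss (3) achieves the upper bound.*
- ***Sample-based losses.*** *For all $m\ge2$,*
$$c\,(\varepsilon/m^5)^{\frac2{d+2}}\le R^{\rm s}_m(\varepsilon)\le C\,\varepsilon^{\frac2{d+2}}.$$
*The loss (4) achieves the upper bound.*

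At each fixed batch size the bounds match up to constants. In particular, no fixed batch size improves on the exponent available from a single sample. If $\varepsilon$ is unknown, the weights $a_j=4^{-j}(j+1)^2$ in (3) work for all $\varepsilon$ at once, at the cost of a factor $\log(e/\varepsilon)$.

### 4.2 Comparison to the Cramér and Energy Distances

The energy distance is $\mathcal E(P,Q)=2\mathbb E|X-Y|-\mathbb E|X-X'|-\mathbb E|Y-Y'|$, for independent $X,X'\sim P$ and $Y,Y'\sim Q$. On the line it is twice the Cramér distance.

**Proposition 1.** *For all small $\varepsilon$ there are $P,Q,Q'$ on $[0,1]^d$ with $w_1(P,Q')=\varepsilon$ and $w_1(P,Q)\ge c\,\varepsilon^{1/(d+1)}$, but $\mathcal E(P,Q)<\mathcal E(P,Q')$.*

The table lists the resulting exponents of $\varepsilon$. Larger is better.

| Loss | Exponent | $d=1$ | $d=2$ | $d\to\infty$ |
|---|---|---|---|---|
| Cramér or energy distance (at best) | $1/(d+1)$ | $1/2$ | $1/3$ | $0$ |
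| Best sample-based loss | $2/(d+2)$ | $2/3$ | $1/2$ | $0$ |
| Best loss | $(d+2)/(2d+2)$ | $3/4$ | $2/3$ | $1/2$ |

## 5 Consequences for Generative Adversarial Networks

The generator of a GAN is accessible only through samples. The second lower bound of Theorem 2 follows from a statement that holds in any metric space.

**Proposition 2.** *Suppose $\mathcal X$ contains $4n$ points at mutual distances at least $h$, arranged in pairs of length at most $h'$, where $n\ge Cm^{10}$. Then there is a finite model on which every sample-based $m$-sample loss has a target with*
$$\operatorname{opt}(P)\le18m^3h'/\sqrt n\qquad\text{and}\qquad\operatorname{err}(P)\ge h/16.$$

By the Gilbert–Varshamov bound, $[0,1]^d$ contains at least $e^{d/8}$ points at mutual distances at least $\sqrt d/2$. Hence, for $m\le ce^{d/80}$, the model can fit the target to within a fraction $Cm^3e^{-d/16}$ of the diameter, while a minimizer of the loss is off by $1/32$ of the diameter. No fixed kernel or feature map prevents this.

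A critic that persists between batches is not a minibatch loss. We can treat such algorithms under a nondegeneracy condition. Let $\mathcal X$ have $N$ points, let $P_0$ be uniform, and let $V$ be a subspace of $E$. Consider the convex model of all distributions $Q_\theta=P_0+\theta$ with $\theta\in V$.

An algorithm has a state $(\theta,\chi)$, where $\chi$ is any finite-dimensional memory, such as a critic. It moves along a $C^1$ field $g(\theta,\chi;X_1,\dots,X_m)$, which need not be a gradient. Call the algorithm *regular* if, under $P_0$, its mean field has a zero $(0,\chi_0)$ with invertible Jacobian. Linearly stable equilibria have this property. The implicit function theorem then gives an equilibrium $\theta(P)$ for all $P$ near $P_0$.

**Theorem 3.** *Let $k$ be a power of two with $4k\le N$. There is a $k$-dimensional $V$ such that, for every regular algorithm with any batch size and every $\alpha<\sqrt{k/2}-1$, some targets arbitrarily close to $P_0$ satisfy*
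$$w_1(P,Q_{\theta(P)})>\alpha\operatorname{opt}(P).$$
*Conversely, for every $k$-dimensional $V$, some regular one-sample algorithm achieves factor $1+\sqrt k$ near $P_0$.*

## 6 Conclusion

Losses with unbiased minibatch gradients cannot minimize the Wasserstein metric over general models, even approximately, unless the batch is nearly as large as the sample space. With small batches, the best guarantees are attained by simple losses, and access to the model's probabilities changes the exponent.

Our results do not exclude algorithms with memory and degenerate or nonsmooth equilibria. Storing the empirical distribution and solving the transport problem is one such algorithm. We leave open the logarithmic gap for tailored losses, the sharp dependence on $m$ in Theorem 2, and the practical performance of (3), which we have not tested.

## A Proofs

We use the following theorem of Khan, Mim and Ostrovskii (2020): *if $\mathcal X$ has at least $2n$ points, then $E$ contains a subspace isometric to $\ell_1^n$.*

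Several standard ideas also appear. Symmetrization of polynomials goes back to Minsky and Papert (1969). Moment matching is a usual route to estimation lower bounds (Cai and Low, 2011), and lattices from random codes are treated by Loeliger (1997). Comparing one long step with many short steps on a discrete torus is the idea behind metric cotype (Mendel and Naor, 2008).

### A.1 Universal Losses

*Proof (Theorem 1, first and third statements).*

**From a polynomial to a loss.** Let $p$ satisfy (2) with $2k\le m+1$. Extend it to all signed measures by a linear projection onto $E$. Then $L(P,Q)=p(P-Q)-p(P)$ has degree at most $2k-1\le m$ in $P$, and satisfies (1).

**From a loss to a polynomial.** Identify the interior of the simplex with an open subset of $E$. A loss of finite factor $\alpha$ satisfies
$$\|x-y\|>\alpha\|x-y'\|\ \Longrightarrow\ L(x,y)>L(x,y').\tag{5}$$
Choose a small open ball $B$ and a point $y_0$ at distance more than $\alpha\operatorname{diam}B$ from it. For $x,y\in B$ we have $L(x,x)\le L(x,y)<L(x,y_0)$. Apply this at finitely many points $x$ whose values determine a polynomial of degree $m$. It follows that the coefficients of $L(\cdot,y)$ are bounded over $y\in B$.

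Let $\varphi$ be a smooth probability density supported near zero. On a smaller ball, define
$$\tilde L(x,y)=\int L(x+z,y+z)\varphi(z)\,dz=\int L(x-y+u,u)\varphi(u-y)\,du.$$
The first expression shows that $\tilde L$ satisfies (5). The second shows that it is smooth, and polynomial of degree at most $m$ in $x$. Put $H(x)=\tilde L(x,x)$ and $D(x,y)=\tilde L(x,y)-H(x)$. Then $D(x,y)>0$ for $x\ne y$.

Suppose that all $y$-derivatives of $D$ of order at most $m+1$ vanish on the diagonal. Then $D(x,y)=O(\|x-y\|^{m+2})$ locally uniformly. Differentiating $m+1$ times in $x$ at $x=y$ shows that all derivatives of $H$ of order $m+1$ vanish. So $D(\cdot,y)$ is a polynomial of degree at most $m$ with a zero of order $m+2$. It is therefore zero, a contradiction.

Hence for some $x$ we have $D(x,x+tv)=t^rp(v)+O(t^{r+1})$, where $p\ne0$ is homogeneous of degree $1\le r\le m+1$. By (5) and continuity, $p(v)\ge p(v')$ whenever $\|v\|\ge\alpha\|v'\|$. Thus $p\ge0$ and $r=2k$ is even. Moreover, the maximum of $p$ on the unit sphere is at most $\alpha^{2k}$ times its minimum. This gives $\Delta_k\le\alpha$.

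**The size of $\Delta_k$.** For the upper bound we recall Barvinok's argument. Give symmetric $k$-tensors the norm $\sup_{\|f\|_*\le1}|\langle T,f^{\otimes k}\rangle|$, under which $v^{\otimes k}$ has norm $\|v\|^k$. By John's theorem, this norm is within the square root of the dimension of a Euclidean norm. Therefore
$$\Delta_k\le\binom{N+k-2}{k}^{1/(2k)}\le\sqrt{e(1+N/k)},$$
and we take $k=\lfloor(m+1)/2\rfloor$.

For the lower bound, restrict (2) to $\ell_1^n$ with $n=\lfloor N/2\rfloor$. Since $\Delta_k\ge1$, we may assume $n\ge k$. Let $F(j)$ be the average of $p$ over the vectors in $\{0,\pm1\}^n$ with $j$ nonzero entries. Only monomials with even exponents contribute, and these involve at most $k$ variables. So $F$ is a polynomial of degree at most $k$. Lagrange interpolation at $0,\dots,k$ gives
$$n^{2k}\le F(n)\le\frac{(2n)^k}{k!}(\alpha k)^{2k}\le(2enk\alpha^2)^k.$$
Hence $\Delta_k^2\ge n/(2ek)$.

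**The line.** Cumulative distribution functions identify $E$ with $\ell_1^n$, where $n=N-1$. If a quadratic $p$ satisfies (2), averaging over sign vectors gives $n^2\le\sum_ip(e_i)\le\alpha^2n$. The polynomial $n\|v\|_2^2$ attains $\alpha=\sqrt n$. For even spacing it is a multiple of the Cramér distance. ∎

### A.2 From Ties to Hard Models

The first lemma replaces an average over a group by an exact average over a sparse random subset.

**Lemma 1.** *Let $G$ be a finite group. Let $\mathcal F$ be a $D$-dimensional space of real functions on $G$ that contains the constants and is invariant under left translation. Let $I_g\ge0$ be random variables with*
$$\mathbb EI_g=1,\qquad|G|^{-2}\sum_{g,g'}|\operatorname{Cov}(I_g,I_{g'})|\le\tau.$$
*With probability at least $1-4D^3\tau$, some probability measure on $\{g:I_g>0\}$ gives every function in $\mathcal F$ its uniform average.*

*Proof.* Let $F=(F_1,\dots,F_D)^\top$ be an orthonormal basis for the uniform measure, with $F_1=1$. By invariance $\|F(g)\|_2^2$ is constant, so it equals $D$. The matrix $\Gamma=|G|^{-1}\sum_gI_gF(g)F(g)^\top$ then satisfies $\mathbb E\|\Gamma-\mathrm{Id}\|_{\rm Frob}^2\le D^2\tau$.

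With the stated probability, $\|\Gamma-\mathrm{Id}\|<1/(2\sqrt D)$, and so $\|\Gamma^{-1}-\mathrm{Id}\|<1/\sqrt D$. The weights $\omega_g=|G|^{-1}I_gF(g)^\top\Gamma^{-1}e_1$ are then nonnegative. They satisfy $\sum_g\omega_gF(g)=e_1$, which is the uniform average of $F$. ∎

For $\phi\in\mathbb R^n$, put $|\phi|=\sum_i\operatorname{dist}(\phi_i,2\pi\mathbb Z)$ and $z(\phi)=(\cos\phi_i,\sin\phi_i)_{i\le n}$. A *torus family of scale $\kappa$* is a family of distributions $P_\phi$, affine in $z(\phi)$, with $w_1(P_\phi,P_{\phi'})=\kappa\|z(\phi)-z(\phi')\|_1$. It satisfies
$$\tfrac12\kappa|\phi-\phi'|\le w_1(P_\phi,P_{\phi'})\le2\kappa|\phi-\phi'|.\tag{6}$$

For any $m$-sample loss, $\phi\mapsto L(P_\phi,Q)$ lies in the space $\mathcal T$ of real trigonometric polynomials whose frequencies have $\ell_1$ norm at most $m$. Let $G$ be the group of signed permutations of $n$ coordinates. The $G$-invariant elements of $\mathcal T$ are symmetric polynomials of degree at most $m$ in the $\cos\phi_i$.

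A *tie of step $s$ and radius $\rho$* is a finitely supported random pair $(v,\lambda)\in\mathbb R^n\times\mathbb Z^n$ such that:

- $|v|\le\rho$ always;
- at least $n/8$ entries of $\lambda$ equal $\pm1$, always;
- $\mathbb E\,p(v+s\lambda)=\mathbb E\,p(v)$ for every $G$-invariant $p\in\mathcal T$.

Fix $\delta\in(0,1)$ so small that, for large $n$, at most $e^{n/100}$ vectors in $\mathbb Z^n$ have $\ell_1$ norm at most $\delta n$.

**Lemma 2.** *Let $n$ exceed an absolute constant, and let $m\le\delta n$. Let $q\le n^2$ be an odd prime dividing $M$, with $q=M$ or $q>n$. Suppose there is a tie of step $s=2\pi/M$ and radius $\rho$. Then every torus family of scale $\kappa$ contains a finite model on which every $m$-sample loss has a target with*
$$\operatorname{opt}(P)\le2\kappa\rho,\qquad\operatorname{err}(P)\ge\kappa(\delta sn/2-2\rho).$$

*Proof.* We have $\dim\mathcal T\le e^{n/100}$. By Carathéodory's theorem, we may assume that the tie takes at most $2e^{n/100}$ values.

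**The code.** Let $r$ be the least integer with $q^r\ge e^{n/50}$. For a uniformly random matrix $A\in\mathbb F_q^{r\times n}$, put
$$\Lambda=\{y\in\mathbb Z_M^n:Ay=0\bmod q\}.$$
A nonzero $y\in\mathbb Z_M^n$ with a representative of $\ell_1$ norm at most $\delta n$ is nonzero modulo $q$. So with probability at least $1-e^{-n/100}$,
$$|sy|\ge\delta sn\qquad\text{for all }y\in\Lambda\setminus\{0\}.\tag{7}$$

**The tie survives.** Fix a value $(v,\lambda)$ of the tie. Apply Lemma 1 to the span of the functions $g\mapsto p(gv)$ and $g\mapsto p(gv+sg\lambda)$ for $p\in\mathcal T$, with $I_g=q^r\mathbf 1\{g\lambda\in\Lambda\}$. This span has dimension at most $2e^{n/100}$.

The variables $I_g,I_{g'}$ are independent unless $g\lambda$ and $g'\lambda$ are proportional modulo $q$. The signs on the entries $\pm1$ show that this happens for at most a fraction $q2^{-n/8}$ of pairs. We may thus take
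$$\tau=q^{r+1}2^{-n/8}\le n^4e^{n/50}2^{-n/8}.$$
Summed over the values of the tie, the failure probability is at most $64n^4e^{0.06n}2^{-n/8}$, which tends to zero.

Fix $A$ for which (7) and all these conclusions hold. The $G$-average of any $p\in\mathcal T$ is invariant. Mixing the measures from Lemma 1 therefore gives a new random pair $(v,\lambda)$, with $|v|\le\rho$ and $\lambda\in\Lambda\setminus\{0\}$, such that
$$\mathbb E\,p(v+s\lambda)=\mathbb E\,p(v)\qquad\text{for every }p\in\mathcal T.\tag{8}$$

**The model.** Let $\mathcal Q=\{P_{sy}:y\in\Lambda\}$. Given a loss on $\mathcal Q$, apply (8) to $p(\phi)=\sum_{y\in\Lambda}L(P_{sy+\phi},P_{sy})$. Since $\Lambda$ is a group,
$$\mathbb E\sum_{y\in\Lambda}\big[L(P_{sy+v},P_{s(y-\lambda)})-L(P_{sy+v},P_{sy})\big]=0.$$
Some term is nonpositive. For the corresponding target $P=P_{sy+v}$, the loss has a minimizer other than $P_{sy}$. Both bounds now follow from (6), (7) and the triangle inequality. ∎

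### A.3 A Tie for Large Batches

Put $b=\log(em)$, $\sigma=\lceil C_1b^{3/2}\sqrt{n/m}\,\rceil$ and $a=C_2m\sigma$, where $C_1,C_2$ are large absolute constants. Define
$$\mathcal A=\{v\in\mathbb Z^n:\|v\|_1\le a\},\qquad\mathcal B=\{u\in\mathbb Z^n:\text{at least }n/4\text{ entries equal }\pm1\}.$$

**Lemma 3.** *Suppose $a\le n/8$. Let $p$ be a polynomial of degree at most $m$ in $x_1^2,\dots,x_n^2$. If $p(v)\le p(u)$ for all $v\in\mathcal A$ and $u\in\mathcal B$, then $p$ is constant.*

*Proof.* The polynomial $f=\max_{\mathcal A}p-p$ is nonnegative on $\mathcal A$ and nonpositive on $\mathcal B$. We construct two product laws under which it has the same mean.

**Two laws with equal moments.** Let $r=m/n$ and $\varrho=1-1/(4\sigma)$. Let $\nu$ be the symmetric law on $\mathbb Z$ whose absolute value is negative binomial, with probabilities
$$\frac{r(r+1)\cdots(r+k-1)}{k!}(1-\varrho)^r\varrho^k,\qquad k\ge0.$$
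Since $r\sigma\le1/32$, we have $\nu(0)=(4\sigma)^{-r}\ge3/4$. For $k\ne0$,
$$\nu(k)\ge\frac{3r}{8|k|}e^{-|k|/(2\sigma)}\ge\frac{3r}{16\sigma}e^{-|k|/\sigma}.\tag{9}$$

Let $\gamma(k)$ be the Fourier coefficients of the even, $2\pi$-periodic function
$$g(\xi)=\sin^2(\xi/2)\big[1-\tanh^{2m}(\sigma\sin(\xi/2))\big].$$
Take $\xi=x+iy$ with $|x|\le\pi$ and $|y|\le1/\sigma$. Then $z=\sigma\sin(\xi/2)$ satisfies $|\operatorname{Im}z|<\pi/4$ and $|\operatorname{Re}z|\ge\sigma|x|/\pi$. It follows that $|\tanh z|\le1$ and
$$|1-\tanh^{2m}z|\le\min\{2,\ m|\cosh z|^{-2}\}\le\min\{2,\ 4me^{-2\sigma|x|/\pi}\}.$$
Also $|\sin(\xi/2)|^2\le C(x^2+\sigma^{-2})$. Shifting the contour to $y=\pm1/\sigma$ gives
$$|\gamma(k)|\le Cb^3\sigma^{-3}e^{-|k|/\sigma}.\tag{10}$$

Define
$$\nu'=\tfrac14(\delta_1+\delta_{-1})+\big(\nu-\tfrac12\delta_0+\gamma\big).$$
For large $C_1$, the measure in parentheses is nonnegative, by (9), (10) and the bound on $\nu(0)$. The Fourier transform of $\nu'-\nu$ is
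$$-\sin^2(\xi/2)\tanh^{2m}(\sigma\sin(\xi/2))=O(\xi^{2m+2}).$$
So $\nu'$ is a probability law with the same first $2m$ moments as $\nu$. For $V\sim\nu^{\otimes n}$ and $U\sim\nu'^{\otimes n}$, we obtain $\mathbb Ef(V)=\mathbb Ef(U)$.

**The mean under $U$ is nonpositive.** Generate each $U_i$ by first using a fair bit to choose between the two parts of $\nu'$. The conditional mean $\Psi$ of $f(U)$ given the bits is a polynomial of degree at most $m$ in them. It is nonpositive when at least $n/4$ bits select the first part. By Hoeffding's inequality, this fails with probability at most $e^{-n/8}$.

Polynomials of degree $m$ in fair bits satisfy $\|\Psi\|_2\le e^m\|\Psi\|_1$ (O'Donnell, 2014, Chapter 9). Since $n\ge32m$, the Cauchy–Schwarz inequality gives
$$\mathbb Ef(U)=2\mathbb E\Psi_+-\mathbb E|\Psi|\le(2e^{m-n/16}-1)\,\mathbb E|\Psi|\le0.$$

**The mean under $V$ is controlled by $\mathcal A$.** The sum $Z=\|V\|_1$ has law
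$$\Pr(Z=t)=\binom{t+m-1}{m-1}(4\sigma)^{-m}\varrho^t.$$
Given $Z=t$, the vector $(|V_i|)_i$ is Dirichlet-multinomial. Its factorial moments of total order $j$ are constant multiples of $t(t-1)\cdots(t-j+1)$. Hence $F(t)=\mathbb E[f(V)\mid Z=t]$ is a polynomial of degree at most $2m$. It is nonnegative at the integers in $[0,a]$. Put $S=\mathbb E[F(Z);Z\le a]\ge0$.

Each integer in $[m\sigma,(3m+1)\sigma)$ is at most $a$ and has probability at least $(4e^2)^{-m}/\sigma$. These integers form $\sigma$ progressions of step $\sigma$ and length $2m+1$. On one of them, the values of $F$ sum to at most $(4e^2)^mS$. Lagrange interpolation on that progression gives, for $t>a$,
$$|F(t)|\le(4e^2)^mS\,\frac{(2t/\sigma)^{2m}}{(2m)!}\le C^mS\,e^{t/(16\sigma)}.$$
The generating function of $Z$ gives $\mathbb Ee^{Z/(8\sigma)}\le4^m$. Thus, for large $C_2$,
$$\mathbb E[|F(Z)|;Z>a]\le(4C)^me^{-a/(16\sigma)}S\le S/2.$$

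We conclude that $S/2\le\mathbb Ef(V)\le0$, so $S=0$. Every point of $\mathcal A$ has positive probability, so $f$ vanishes on $\mathcal A$. This set contains all nonnegative integer vectors with sum at most $2m$, and values there determine a polynomial of degree $2m$. Hence $f=0$. ∎

*Proof (Theorem 1, second statement).* Let $n=\lfloor N/4\rfloor$. Every factor is at least one, so we may assume that $\sqrt{n/m}/b^{3/2}$ exceeds a large constant. This quantity is then comparable to $n/a$, and the size conditions of Lemmas 2 and 3 hold. Embed $\ell_1^{2n}$ in $E$. Adding $\kappa z(\phi)$ to the uniform distribution, for small $\kappa$, gives a torus family.

Let $\Phi(x)$ list the nonconstant monomials of degree at most $m$ in the $x_i^2$. By Lemma 3, no nonzero linear functional is nonnegative on
$$\{\Phi(u)-\Phi(v):u\in\mathcal B,\ v\in\mathcal A\}.$$
So zero is interior to the convex hull of finitely many of these vectors. For small $s$, it remains in their convex hull when every coordinate $x_i$ is replaced by $(2/s)\sin(sx_i/2)$.

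For invariant $p\in\mathcal T$, the function $p(sx)$ is a polynomial of degree at most $m$ in the $\sin^2(sx_i/2)$. The pairs $(sv,u-v)$, with the resulting convex weights, thus form a tie of step $s$ and radius $sa$. Indeed, $u-v$ has at least $n/4-a\ge n/8$ entries equal to $\pm1$.

Take a prime $q\in(n,2n]$ and a large multiple $M$ of $q$. Lemma 2 gives a model on which every factor is at least $\delta n/(4a)-1$. ∎

### A.4 Lower Bounds on the Cube

The preceding tie used an arbitrarily small step. Theorem 2 needs ties at a definite scale.

**Lemma 4.** *If $c_1,\dots,c_m\in\mathbb C$ satisfy $\sum_j|c_j|/j\le1/2$, there are angles $v_1,\dots,v_{2m+1}$ with $\sum_le^{ijv_l}=c_j$ for $1\le j\le m$.*

*Proof.* Let $A$ be the Taylor polynomial of degree $m$ of $\exp(-\sum_jc_jz^j/j)$. On the closed unit disc, $|A-1|\le e^{1/2}-1<1$. Put $A^*(z)=z^m\overline{A(1/\bar z)}$ and $B=A+z^{m+1}A^*$.

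By the maximum principle, $|A^*|\le|A|$ on the disc, so $B$ has no zero in its interior. The polynomial $B$ has degree $2m+1$, and its constant and leading coefficients equal one. All its zeros therefore lie on the circle, and $B(z)=\prod_l(1-e^{iv_l}z)$. Since $B\equiv A\pmod{z^{m+1}}$, comparing logarithms proves the claim. ∎

For every $n$, a grid of spacing $h=(2n)^{-1/d}/4$ in the cube contains $2n$ disjoint pairs $(x_i,x_i')$ of neighbours. A model consisting of one point mass at a corner shows that
$$R_m(\varepsilon),\ R_m^{\rm s}(\varepsilon)\ge\varepsilon.\tag{11}$$

*Proof (Theorem 2, first lower bound).* The distributions
$$P_\phi=\frac1{4n}\sum_{i=1}^{2n}\big[(1+z_i(\phi))\delta_{x_i}+(1-z_i(\phi))\delta_{x_i'}\big]$$
form a torus family of scale $\kappa=h/(4n)$. Indeed, any mass that moves must travel at least $h$, and transport within pairs achieves this.

Take the least $n$ with $20m\kappa\le\varepsilon$. Then $\kappa\ge c\varepsilon/m$ and $n\ge c\varepsilon^{-d/(d+1)}$. It suffices to prove $R_m(\varepsilon)\ge c\varepsilon\sqrt n/m^2$. By (11), we may assume that $\sqrt n/m^2$ exceeds a large constant.

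Choose a prime $M\in[2\pi m\sqrt n,4\pi m\sqrt n]$ and set $s=2\pi/M$. Choose an integer $t$ with $ts\in[\pi/(2m),\pi/m]$. Put $K=2m+1$ and
$$c_j=\frac{(n-K)(1-\cos js)}{e^{ijts}-1},\qquad1\le j\le m.$$
The denominator has modulus at least $j/m$, so $\sum_j|c_j|/j\le ns^2m^2/2\le1/2$.

Let $v$ consist of the $K$ angles from Lemma 4, followed by zeros. Let $\lambda$ consist of $K$ entries equal to $t$, followed by ones. Then
$$\sum_l\cos j(v_l+s\lambda_l)=\sum_l\cos jv_l,\qquad1\le j\le m.$$
By Newton's identities, these sums determine every symmetric polynomial of degree at most $m$ in the cosines. So $(v,\lambda)$ is a deterministic tie of radius $\pi K\le10m$. Lemma 2, with $q=M$, gives $\operatorname{opt}(P)\le\varepsilon$ and
$$\operatorname{err}(P)\ge\kappa\Big(\frac{\delta\sqrt n}{4m}-20m\Big)\ge\frac{c\,\varepsilon\sqrt n}{m^2}.\qquad∎$$

*Proof (Proposition 2).* Call $n$ of the pairs *main pairs* and the other $n$ *tag pairs*. We first build three distributions $P,Q,Q'$. Each puts mass $1/(4n)$ on the first point of every tag pair. On the $i$th main pair, each puts masses $\mu_i\pm z_i$. The numbers $\mu_i$ are common to all three and sum to $3/8$.

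**The masses.** Put $K=2m+1$, $\zeta=2m/\sqrt n$ and $\eta=4K^2\zeta$. The Chebyshev nodes of $[0,\eta]$ are
$$u_l=\eta\,\frac{1+\cos\beta_l}{2},\qquad\beta_l=\frac{(2l-1)\pi}{2K},\qquad1\le l\le K.$$
They lie in $[\zeta,\eta]$. For each $l$, give $K$ *heavy* pairs the value $\mu_i=u_l$. Give the remaining $n-K^2$ *light* pairs the common value $u_0$ that makes the sum $3/8$.

Since $n\ge Cm^{10}$, we have $K^2\eta\le1/8$ and $K^2\le n/4$. Hence $1/(4n)\le u_0\le1/(2n)\le\eta$. Write $u_0=\eta(1+\cos\beta_0)/2$. The Chebyshev interpolation weights
$$\gamma_l=\frac1K\Big(1+2\sum_{j=1}^{K-1}\cos j\beta_l\cos j\beta_0\Big)$$
satisfy $|\gamma_l|\le2$ and $\sum_l\gamma_lu_l^k=u_0^k$ for $0\le k\le2m$.

**The imbalances.** Write $z_i=\zeta\sin(\phi_i/2)$, and define $s\in(0,\pi)$ by $\zeta\sin(s/2)=1/(4n)$. Then $s\le1/(n\zeta)$.

- For $P$, all angles are zero.
- For $Q'$, the light angles are zero, and the $K$ angles of each heavy level are evenly spaced on the circle.
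- For $Q$, the light angles equal $s$, and the angles of heavy level $l$ satisfy $\sum_i\cos j\phi_i=\gamma_l(n-K^2)(1-\cos js)$ for $1\le j\le m$.

Lemma 4 provides the last choice, because $ns^2m^2\le1/4$. In all cases $|z_i|\le\mu_i$.

By construction, $Q$ and $Q'$ have the same sums $\sum_i\mu_i^k\cos j\phi_i$ for $0\le k\le2m$ and $0\le j\le m$. Equivalently, they have the same sums $\sum_i\mu_i^kz_i^{2j}$.

Let $G$ now be the group that permutes the main pairs and swaps points within any main or tag pair. A sample-based expected loss is a polynomial of degree at most $2m$ in the masses of its two arguments. After averaging over $G$, it is symmetric in the variables $(\mu_i,z_i^2)$, and hence a polynomial in the power sums above. Therefore
$$\frac1{|G|}\sum_g\big[L(gP,gQ)-L(gP,gQ')\big]=0.\tag{12}$$

**The model.** Keep each $g$ independently with probability $T/|G|$, where $T=e^{n/20}$. The expected number of kept pairs $g\ne g'$ whose tags differ in fewer than $n/4$ places is at most $T^2e^{-n/8}$.

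Apply Lemma 1, with $\tau=1/T$, to the span of the polynomials of degree at most $2m$ in $(gP,gQ)$ and those in $(gP,gQ')$. Its dimension is at most $2(8n+1)^{2m}=e^{o(n)}$. For large $n$, there is thus a set $G'$ whose tags pairwise differ in at least $n/4$ places, and a probability measure on $G'$ under which the average in (12) vanishes for every sample-based loss.

Let $\mathcal Q=\{gQ,gQ':g\in G'\}$. For any such loss, some $g\in G'$ has $L(gP,gQ)\le L(gP,gQ')$. So the target $gP$ has a minimizer other than $gQ'$. Transport within pairs gives
$$w_1(gP,gQ')\le h'K^2\zeta\le18m^3h'/\sqrt n.$$
Every other element of $\mathcal Q$ differs from $gP$ by at least $1/16$ in total variation, on the light pairs or on the tags. Its Wasserstein distance from $gP$ is therefore at least $h/16$. ∎

*Proof (Theorem 2, second lower bound).* Use the grid, with $h'=h=(2n)^{-1/d}/4$. Take the least $n$ with $18m^5h/\sqrt n\le\varepsilon$. Then $h\ge c(\varepsilon/m^5)^{2/(d+2)}$. If $n\ge Cm^{10}$, Proposition 2 gives $R_m^{\rm s}(\varepsilon)\ge h/16$. Otherwise $h$ is at most a constant multiple of $\varepsilon$, and (11) suffices. ∎

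### A.5 Upper Bounds on the Cube

*Proof (Theorem 2, upper bounds).* Put $t_j(Q)=\|p_j-q_j\|_1$. We use two estimates, the second a form of the standard dyadic bound (see Weed and Bach, 2019):
$$t_j(Q)\le C2^jw_1(P,Q),\qquad w_1(P,Q)\le C2^{-J}+C\sum_{j=0}^J2^{-j}t_j(Q).\tag{13}$$
The first holds because $x\mapsto(\psi_{j,z}(x))_z$ is $C2^j$-Lipschitz into $\ell_1$.

For the second, let $f$ be 1-Lipschitz with $f(0)=0$. Let $f_j$ be its multilinear interpolant on the $j$th grid, and set $f_{-1}=0$. Then $\|f-f_J\|_\infty\le C2^{-J}$. Each $f_j-f_{j-1}$ is a combination of the $\psi_{j,z}$ with coefficients bounded by $C2^{-j}$. Integrating against $P-Q$ proves the estimate, for every $J$.

Now suppose that $w_1(P,Q')\le\varepsilon$ and $L(P,Q)\le L(P,Q')$.

**The cross-entropy.** The loss (3) is bounded, since $\sum_ja_j\log N_j<\infty$. With $\tilde p_j=p_j+1/N_j$ and $\tilde q_j=q_j+1/N_j$, we have
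$$L(P,Q)-L(P,P)=\sum_ja_j\mathrm{KL}_j(Q),\qquad\mathrm{KL}_j(Q)=\sum_z\tilde p_j\log\frac{\tilde p_j}{\tilde q_j}.$$
Both vectors have total mass two and entries at least $1/N_j$. Pinsker's inequality and the nonnegativity of the reverse divergence give
$$\tfrac14t_j^2\le\mathrm{KL}_j\le\sum_z(\tilde p_j-\tilde q_j)\log\frac{\tilde p_j}{\tilde q_j}\le t_j\log(1+N_jt_j).$$
Apply the lower bound to $Q$ and the upper bound to $Q'$. With $i=j-j_*$, (13) yields
$$\sum_ja_jt_j(Q)^2\le C\varepsilon2^{-j_*}\sum_{i\in\mathbb Z}2^{-i+|i|/2}\log\big(1+C2^{i(d+1)}\big)\le C\varepsilon2^{-j_*}.$$
Since $\sum_j4^{-j}/a_j\le C$, Cauchy–Schwarz and (13) with $J\to\infty$ give
$$w_1(P,Q)\le C(\varepsilon2^{-j_*})^{1/2}\le C\varepsilon^{(d+2)/(2d+2)}.$$
For $a_j=4^{-j}(j+1)^2$, the same calculation introduces a factor $j_*+1$ in the last bound.

**The MMD.** For (4), the first estimate in (13) gives $L(P,Q')\le C\varepsilon^2$. Hence
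$$2^{-j}t_j(Q)\le2^{-j}\sqrt{N_j}\,\|p_j-q_j\|_2\le C2^{jd/2}2^{(J-j)/4}\varepsilon.$$
Summing over $j\le J$ gives $w_1(P,Q)\le C(2^{-J}+2^{Jd/2}\varepsilon)\le C\varepsilon^{2/(d+2)}$. ∎

### A.6 The Energy Distance and Regular Algorithms

*Proof (Proposition 1).* Centre the cube at the origin, and let $U$ be uniform on it. Put $P=(\delta_0+U)/2$ and $Q'=(\delta_{2\varepsilon e_1}+U)/2$. Then $w_1(P,Q')=\mathcal E(P,Q')=\varepsilon$.

Let $0\le\varphi\le1/2$ be a nonzero, smooth, even function supported inside the cube. Let $Q-P$ have density $f(x)=\varphi(x)\sin(x_1/h)$. Testing against $h\sin(x_1/h)$ gives $w_1(P,Q)\ge ch$ for small $h$.

The Fourier formula for the energy distance is $\mathcal E(P,Q)=c_d\int|\hat f(\xi)|^2|\xi|^{-d-1}d\xi$. By Plancherel's theorem, the region $|\xi|\ge1/(2h)$ contributes at most $Ch^{d+1}$. On the remaining region $|\hat f(\xi)|\le Ch^{d+1}|\xi|$, because $\hat f(0)=0$ and $\hat\varphi$ is a Schwartz function. So $\mathcal E(P,Q)\le Ch^{d+1}$. Take $h$ to be a small multiple of $\varepsilon^{1/(d+1)}$. ∎

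*Proof (Theorem 3).* We use a badly complemented subspace of the kind introduced by Sobczyk (1941). Let $H$ be the normalized Sylvester–Hadamard matrix of order $2k$. It is symmetric and orthogonal, has trace zero, and has entries $\pm(2k)^{-1/2}$. Let $V\subset\ell_1^{2k}\subset E$ be its $k$-dimensional space of fixed vectors.

Suppose $w_1(P,Q_{\theta(P)})\le\alpha\operatorname{opt}(P)$ for all $P$ near $P_0$. The map $\theta(\cdot)$ is $C^1$, and $Q_{\theta(P)}=P$ whenever $P$ is in the model. Its derivative $\Pi$ at $P_0$ is therefore a projection of $E$ onto $V$. Since $\operatorname{opt}(P)\le\|P-P_0\|$, we have $\|\mathrm{Id}-\Pi\|\le\alpha$. Restricting $\Pi$ to $\ell_1^{2k}$ gives
$$k=\operatorname{tr}\Pi=\operatorname{tr}(H\Pi)\le(2k)^{-1/2}\sum_{i,j}|\Pi_{ij}|\le\sqrt{2k}\,(1+\alpha).$$
Thus $\alpha\ge\sqrt{k/2}-1$.

Conversely, every $k$-dimensional subspace of a normed space is the range of a projection $\Pi$ of norm at most $\sqrt k$ (Kadec and Snobar, 1971). The field $g(\theta;X)=\Pi(\delta_X-P_0)-\theta$ is regular, with equilibrium $\theta(P)=\Pi(P-P_0)$. For every $Q$ in the model, $P-Q_{\theta(P)}=(\mathrm{Id}-\Pi)(P-Q)$. This gives the factor $1+\sqrt k$. ∎
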